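\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dfn}{\triangleq}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}

\title{Optimality of Simplified Erasure/List Decoding\\ for Random Fixed Composition Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study erasure/list decoders that accept a codeword when its likelihood reaches a threshold set by the joint types of the other codewords with the output. Weinberger and Merhav found the ensemble-average exponents of their error probability and mean list size, and observed numerically that the best of them match Forney's optimal decoder. For random fixed composition codes on a discrete memoryless channel, we find the exponents of the error probability and of every positive moment of the list size, both on average and almost surely, the latter with or without expurgation. The formulas are exact for continuous thresholds, apart from countably many additive shifts. We then prove a converse for arbitrary decoders of these codes, and show that one family of thresholds approaches it for all moments at once. For the mean list size, comparing the two largest likelihoods gives the optimal trade-off of exponents in the whole erasure regime, and one further test gives it in the list regime. These results hold at all positive rates, except that each almost sure setting excludes at most one rate when the zero-error capacity is positive. Finally, for any code on any channel, Forney's sum of likelihoods can be replaced by a maximum with fixed offsets, at the price of a factor of at most $3/2$ in the weighted sum of error probability and mean list size.
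\end{abstract}

\section{Introduction}

A receiver need not always name exactly one message. If a retransmission can be requested, or an outer code is present, it may do better to name none, or several. Forney \cite{Forney} treated both options as one problem, in which the probability of omitting the transmitted message is traded against the mean number of incorrect messages put out. He showed that the best rule compares the likelihood of each codeword with the sum of the likelihoods of all the others, and he bounded the resulting exponents. The exact random coding exponents of this rule were obtained by Somekh-Baruch and Merhav \cite{SBM}.

The sum has exponentially many terms of very different magnitudes, and so there is a long-standing interest in rules that only compare log-likelihoods. Forney suggested keeping the largest term \cite[eq. (11a)]{Forney}. Hashimoto \cite{Hashimoto} combined this ratio test with a test on the likelihood itself, and recovered Forney's bounds. Weinberger and Merhav \cite{WM} placed such rules in a general class of threshold decoders. Their main theorem gives the exact random coding exponents of each member of the class. They also found the best threshold within the class, and proved that the ratio test is as good as Forney's rule for erasure decoding below a critical rate. That the class loses nothing at any rate was supported by numerical evidence, in \cite{WM} and again, for a decoder of Hashimoto's type, in the journal version \cite{WM17}. For i.i.d.\ codewords, Tridenski and Zamir \cite{TZ} showed that the ratio test and Forney's rule have the same total error exponent in the erasure regime. Their comparison does not concern undetected errors, which is where dropping terms of the sum can hurt.

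All these exact results refer to the first moment of the list size and to an average over codebooks. For other moments, Telatar \cite{Telatar} gave achievable exponents, following his work with Gallager on erasures \cite{TG}. Nakibo\u{g}lu and Zheng \cite{NZ} used a rule of Telatar's kind, and noted its optimality among rules based on pairwise comparisons. As for the average, at low rates it is dominated by rare bad codebooks. For ordinary decoding, the better exponent of a typical codebook was studied in \cite{BF,NAP,MerhavTRC,TMWG}, and that of a codebook without close pairs in \cite{CK81,RGV}. For erasure/list decoding, Merhav \cite[Sec. 6.2]{MerhavTRC} outlined the typical undetected error exponent of a generalized Forney rule, and achievable expurgated exponents for a simplified rule appear in \cite{WM17}.

In this paper we extend the main theorem of \cite{WM} to all positive moments of the list size, and to the almost sure behavior of the drawn codebook and of its expurgated version. The exponents are exact for continuous thresholds, up to countably many shifts. Next, we find the best trade-off of exponents that \emph{any} decoder can have on these codes, and prove that threshold decoders approach it, for all moments simultaneously. For the ensemble average and the first moment, this proves what was seen numerically in \cite{WM,WM17}. We further show that, for the first moment, the ratio test alone suffices in the whole erasure regime, and a rule of Hashimoto's type suffices in the list regime. The channel is any discrete memoryless channel (DMC), and the rate is any positive number, subject to the mild condition \eqref{eq:assume} in the almost sure statements. Optimality always refers to the decoder; we do not claim that the codes are the best possible. Lastly, we remove all assumptions on the code and the channel, and show that if each codeword may carry a fixed offset, a single maximization comes within a constant factor of Forney's rule.

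Section \ref{sec:form} sets up the problem. Section \ref{sec:exp} gives the exponents of threshold decoders, and Section \ref{sec:opt} gives the converse and the thresholds that meet it. Section \ref{sec:simple} treats the two simplest rules, Section \ref{sec:any} treats arbitrary codebooks, and Section \ref{sec:ex} contains an example. The proofs are in Appendix \ref{app:proofs}, and rely on properties of the random codebook that are verified in Appendix \ref{app:code}.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation Conventions}

The alphabets $\cX$ and $\cY$ are finite. Vectors of length $n$ are in bold face, and $\hat Q_{\bx\by}$ is the joint type of $(\bx,\by)$. The letter $S$ is used for distributions of pairs, usually on $\cX\times\cY$, and $I(S)$ is the mutual information of $S$. The letters $Q$ and $U$ are used for distributions of a triple $(X,X',Y)$ on $\cX\times\cX\times\cY$, where $X$ stands for the transmitted codeword and $X'$ for a competitor. Marginals carry subscripts, $H(\cdot)$ is entropy, and $Q^\sigma$ is obtained from $Q$ by interchanging $X$ and $X'$.

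Given $Q_{XY}$ and $Q_{X'Y}$ with a common $Y$-marginal, their \emph{Markov coupling} is the triple in which $X$ and $X'$ are independent given $Y$. Among the triples with these two marginals, it minimizes both $I(X';XY)$ and $I(X;X'Y)$, and it satisfies $I(X;X')\le\min\{I(X;Y),I(X';Y)\}$.

Logarithms are natural, $[t]_+\dfn\max\{t,0\}$, $\|\cdot\|$ is the $\ell_1$ norm, and $\I\{\cdot\}$ is an indicator. A minimum or infimum over the empty set is $+\infty$. We set $0^0=0$, so that the zeroth moment of a count is the probability that it is positive. The standard estimates on type classes \cite[Ch. 2]{CK} are used without comment.

\subsection{System Model and Background}

Let $W$ be a DMC from $\cX$ to $\cY$, possibly with zero transition probabilities. Define
\begin{equation}\label{eq:fD}
f(S)\dfn\sum_{x,y}S(x,y)\log W(y|x),\qquad D(S)\dfn D(S_{Y|X}\|W|S_X)=I(S)-f(S)-H(S_Y).
\end{equation}
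We call $S$ \emph{compatible} if $f(S)>-\infty$. The compatible distributions form a compact convex set, on which $f$ and $D$ are continuous. On the whole simplex, $f$ is upper semicontinuous.

A message $J$ is chosen uniformly, the word $\bx_J$ of a codebook $(\bx_1,\ldots,\bx_M)$ is sent, and $\bY$ is received. A decoder $\phi$, which knows the codebook, maps $\bY$ to a possibly empty set of messages. It is a \emph{pure erasure} decoder if this set never has two or more elements. With $N\dfn|\phi(\bY)\setminus\{J\}|$, let
\begin{equation}
P_e(\phi)\dfn\PP\{J\notin\phi(\bY)\},\qquad L_\rho(\phi)\dfn\E[N^\rho],\quad\rho>0.
\end{equation}
Thus $L_1$ is the mean list size of \cite{Forney,WM}. For a pure erasure decoder it is the probability of an undetected error. For a sequence of decoders, also written $\phi$, we put
\begin{equation}
E_e(\phi)\dfn\liminf_{n\to\infty}-\frac1n\log P_e(\phi),\qquad E_\rho(\phi)\dfn\liminf_{n\to\infty}-\frac1n\log L_\rho(\phi).
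\end{equation}

Fix a rate $R>0$, a distribution $P$ of full support on $\cX$, and types $P_n\to P$. For each $n$, draw $M_0=\lceil e^{nR}\rceil$ words $\bX_1,\ldots,\bX_{M_0}$ independently and uniformly from the type class of $P_n$. Let $\epsilon_n\dfn n^{-1/2}$. We treat three settings together, and label them by a parameter $\theta$.
\begin{itemize}
\item \emph{Ensemble average} ($\theta=\infty$). The codebook consists of all the drawn words, and $\PP$ and $\E$ also average over the drawing. This is the setting of \cite{WM}.
\item \emph{Typical code} ($\theta=2R$). The codebook is the same, but $\PP$ and $\E$ are computed with the codebook held fixed.
\item \emph{Expurgated code} ($\theta=R$). Word $k$ is deleted if some drawn word $j<k$ has $I(\hat Q_{\bX_j\bX_k})>R+\epsilon_n$. The remaining codebook is held fixed. Almost surely, it has at least $M_0/2$ words for all large $n$ (Lemma \ref{lem:code}).
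\end{itemize}
In the last two settings, our statements hold on one event of probability one, which does not depend on the decoder or on $\rho$.

Let $\theta_0$ be the minimum of $I_Q(X;X')$ over all $Q$ with $Q_X=Q_{X'}=P$ for which both $Q_{XY}$ and $Q_{X'Y}$ are compatible. In Sections \ref{sec:exp}--\ref{sec:simple} we assume that
\begin{equation}\label{eq:assume}
\theta\ne\theta_0.
\end{equation}
This always holds for the ensemble average. It also holds if every two inputs have a common possible output, that is, if the zero-error capacity is zero, because then $\theta_0=0$. In the remaining cases it excludes at most one rate in each setting.

Forney's decoder with parameter $T$ lists $m$ if $W(\by|\bx_m)\ge e^{nT}\sum_{l\ne m}W(\by|\bx_l)$. The \emph{threshold decoder} of \cite{WM} is
\begin{equation}\label{eq:thr}
\phi_h(\by)\dfn\Big\{m:\ f(\hat Q_{\bx_m\by})\ge\max_{l\ne m}h(\hat Q_{\bx_l\by})\Big\},
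\end{equation}
where $h$ is a function on the distributions on $\cX\times\cY$. The class $\Psi$ of \cite{WM} uses functions that are continuous on a compact set and $+\infty$ outside it. Since $f\le0$, the functions $h$ and $\min\{h,1\}$ define the same decoder. Hence bounded functions $h$ cover all of $\Psi$.

\section{Exponents of Threshold Decoders}\label{sec:exp}

The three settings differ only in the set of triples that can occur, namely
\begin{equation}
\cQ\dfn\{Q:\ Q_X=Q_{X'}=P,\ Q_{XY}\text{ is compatible},\ I_Q(X;X')\le\theta\}.
\end{equation}
This set is compact and convex. For $\rho\ge0$, define
\begin{align}
r(Q)&\dfn[R-I_Q(X';XY)]_+,\\
c_\rho(Q)&\dfn D(Q_{XY})+[I_Q(X';XY)-R]_+-\rho\,r(Q).
\end{align}
Informally, competitors of type $Q$ are present with probability $e^{-nc_0(Q)}$, and when they are, there are $e^{nr(Q)}$ of them. For a bounded function $h$, let
\begin{align}
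\mathbf V_h(Q_Y)&\dfn\sup\{h(S):\ S_X=P,\ S_Y=Q_Y,\ I(S)\le R\},\\
A(h)&\dfn\inf\{c_0(Q):\ Q\in\cQ,\ h(Q_{X'Y})\ge f(Q_{XY})\},\label{eq:A}\\
B_\rho(h)&\dfn\inf\big\{c_\rho(Q):\ Q\in\cQ,\ f(Q_{X'Y})\ge\max\{h(Q_{XY}),\mathbf V_h(Q_Y)\}\big\}.\label{eq:B}
\end{align}

\begin{thm}\label{thm:exp}
Consider any of the three settings, and assume \eqref{eq:assume}.
\begin{enumerate}
\item Let $h$ be bounded, with lower and upper semicontinuous envelopes $\underline h$ and $\overline h$, and let $\rho,\delta>0$. Every limit point of $-\frac1n\log P_e(\phi_h)$ lies in $[A(\overline h),A(\underline h-\delta)]$, and every limit point of $-\frac1n\log L_\rho(\phi_h)$ lies in $[B_\rho(\underline h),B_\rho(\overline h+\delta)]$.
\item Let $h$ be continuous. For all real $t$ outside a countable set, and all $\rho>0$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log P_e(\phi_{h+t})=A(h+t),\qquad\lim_{n\to\infty}-\frac1n\log L_\rho(\phi_{h+t})=B_\rho(h+t).
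\end{equation}
\end{enumerate}
\end{thm}

For $\theta=\infty$, the infima may be restricted to Markov couplings, so that $I_Q(X';XY)$ becomes $I(Q_{X'Y})$. Then $A(h)$ and $B_1(h)$ are the two formulas of \cite[Theorem 2]{WM}.

\begin{rem}
Some shifts must be excluded, even in the setting of \cite{WM}. On a binary erasure channel with erasure symbol $\mathsf e$ and erasure probability $\alpha\in(0,1)$, take $h(S)=S_Y(\mathsf e)\log\alpha+(1-S_Y(\mathsf e))\log(1-\alpha)$. The transmitted word always ties with the threshold. So $P_e(\phi_h)=0$, although $A(h)=0$.
\end{rem}

\section{Optimal Threshold Functions}\label{sec:opt}

We now require an error exponent larger than a given $E\ge0$, and ask for the largest $E_\rho(\phi)$. In contrast to \cite[Sec. IV]{WM}, the competition is open to all decoders. Define
\begin{align}
\cK(E)&\dfn\{U\in\cQ:\ c_0(U)\le E\},\\
F_\rho(E)&\dfn\min\{c_\rho(Q):\ Q\in\cQ,\ Q^\sigma\in\cK(E)\}.\label{eq:F}
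\end{align}
The set $\cK(E)$ is compact. It is not empty, as it contains the triple with $U_{XY}=P\times W$ and $X'$ independent of $(X,Y)$. It consists of the configurations that are so probable that the decoder must nearly always list the transmitted word. The decoder does not know which word was sent, and so it must also list the competitor in the interchanged configuration. This is the idea behind \eqref{eq:F}.

The largest threshold that accepts every configuration in $\cK(E)$ is
\begin{equation}
h^*(S)\dfn\min\{f(U_{XY}):\ U\in\cK(E),\ U_{X'Y}=S\}.
\end{equation}
It accepts other configurations too. The next lemma says that these cost nothing.

\begin{lem}\label{lem:exch}
For all $E\ge0$ and $\rho>0$,
\begin{equation}\label{eq:Fh}
F_\rho(E)=\inf\{c_\rho(Q):\ Q\in\cQ,\ f(Q_{X'Y})\ge h^*(Q_{XY})\}.
\end{equation}
\end{lem}

To avoid ties and jumps, we approximate $h^*$ from below by the Lipschitz functions
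\begin{equation}\label{eq:hk}
h_\kappa(S)\dfn\min_{U\in\cK(E)}\{f(U_{XY})+\kappa\|U_{X'Y}-S\|\}-\frac1\kappa,\qquad\kappa>0.
\end{equation}
They do not depend on $\rho$.

\begin{thm}\label{thm:opt}
Consider any of the three settings, assume \eqref{eq:assume}, and let $E\ge0$.
\begin{enumerate}
\item Every sequence of decoders with $E_e(\phi)>E$ satisfies
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log L_\rho(\phi)\le F_\rho(E)\qquad\text{for all }\rho>0.
\end{equation}
\item For every $\kappa>0$ we have $E_e(\phi_{h_\kappa})>E$, and
\begin{equation}
\lim_{\kappa\to\infty}E_\rho(\phi_{h_\kappa})=F_\rho(E)\qquad\text{for all }\rho>0.
\end{equation}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:opt}
Under the same assumptions, the supremum of $E_\rho(\phi)$ subject to $E_e(\phi)>E$ equals $F_\rho(E)$, whether it is taken over all decoders, Forney's included, or only over threshold decoders with continuous $h$.
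\end{cor}

No value of $E$ is excluded here. For the ensemble average, Markov couplings reduce \eqref{eq:F} to
\begin{equation}\label{eq:Favg}
F_\rho(E)=\min\big\{D(\tilde S)+[I(S)-R]_+-\rho[R-I(S)]_+:\ D(S)+[I(\tilde S)-R]_+\le E\big\},
\end{equation}
where $S_X=\tilde S_X=P$ and $S_Y=\tilde S_Y$. In that setting $h^*$ is the threshold of \cite[Theorem 9]{WM}, and \eqref{eq:Fh} with $\rho=1$ is the exponent $E_l^*(\Psi,R,E)$ of that theorem, written with a non-strict constraint. Thus the best exponent within $\Psi$ is the best exponent altogether.

\begin{rem}
Achievable exponents of the form \eqref{eq:Favg} go back to \cite{TG,Telatar}, as does the idea of tuning a pairwise rule to the target $E$. For $\theta=\infty$ and $\rho=1$, the exponents of the optimal decoder are known in another form \cite{SBM}. What Theorem \ref{thm:opt} adds is the converse for every moment, its attainment by the rules \eqref{eq:thr}, and both of these facts for typical and expurgated codes.
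\end{rem}

\section{Optimality of Simplified Decoders for All Rates}\label{sec:simple}

The decoder $\phi_{h_\kappa}$ evaluates a nonlinear function of the joint type of every codeword. For the mean list size, the likelihoods and the type of the output are enough. Let
\begin{equation}
\Delta(Q)\dfn f(Q_{X'Y})-f(Q_{XY}),\qquad T^*(E)\dfn\min_{U\in\cK(E)}[-\Delta(U)]\in(-\infty,\infty].
\end{equation}
The first rule is the ratio test, called $\Lambda_2$ in \cite{WM}:
\begin{equation}
\psi_T(\by)\dfn\Big\{m:\ f(\hat Q_{\bx_m\by})\ge T+\max_{l\ne m}f(\hat Q_{\bx_l\by})\Big\}.
\end{equation}
For $T>0$, it lists at most one message for every output that can occur. The second rule, for finite $T^*(E)$, adds a test from the class $\Lambda_1$ of \cite{WM}, in the manner of \cite{Hashimoto,WM17}:
\begin{align}
\chi_\kappa(\by)&\dfn\{m\in\psi_{T^*(E)-1/\kappa}(\by):\ f(\hat Q_{\bx_m\by})\ge g_\kappa(\hat Q_\by)\},\\
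g_\kappa(S_Y)&\dfn\min_{U\in\cK(E)}\{f(U_{XY})+\kappa\|U_Y-S_Y\|\}-\frac1\kappa.
\end{align}

\begin{thm}\label{thm:simple}
Consider any of the three settings, assume \eqref{eq:assume}, and let $E\ge0$.
\begin{enumerate}
\item (Erasure regime.) Suppose that $T^*(E)>0$. Then $F_1(E)=E+T^*(E)$, and for every $0<T<T^*(E)$,
\begin{equation}
E_e(\psi_T)>E,\qquad E_1(\psi_T)\ge E+T.
\end{equation}
In particular, $E_1(\psi_T)\to F_1(E)$ as $T\uparrow T^*(E)$.
\item (List regime.) Suppose that $T^*(E)\le0$. Then no sequence of pure erasure decoders has $E_e(\phi)>E$. Moreover, $E_e(\chi_\kappa)>E$ for every $\kappa>0$, and $E_1(\chi_\kappa)\to F_1(E)$ as $\kappa\to\infty$.
\end{enumerate}
\end{thm}

So, whenever the requirement on the error exponent can be met by a pure erasure decoder, the two largest likelihoods suffice for the optimal trade-off. The optimality of the ratio test in \cite[Proposition 13]{WM} was confined to the ensemble average and to rates below a critical rate.

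\section{Simplified Decoders for Arbitrary Codebooks}\label{sec:any}

The results so far use the regularity of a random codebook. If the threshold may depend on the index of the competitor, no regularity is needed. In this section the channel and the codebook, of size $M\ge2$, are arbitrary. Let $p_m(y)$ be the density of the output given message $m$, with respect to a common dominating measure. For $\tau>0$, let
\begin{equation}
C_\tau(\phi)\dfn P_e(\phi)+\tau L_1(\phi),\qquad C^*_\tau\dfn\min_\phi C_\tau(\phi).
\end{equation}
The minimum is attained by Forney's decoder with $e^{nT}=\tau$. An \emph{offset decoder of order $k$} is given by real constants $b_{lj}$, and lists $m$ if
\begin{equation}\label{eq:off}
\log p_m(y)\ge\frac1k\sum_{j=1}^k\max_{l\ne m}\{\log p_l(y)+b_{lj}\}.
\end{equation}
For $k=1$, all $M$ thresholds are determined by the two largest of the numbers $\log p_l(y)+b_{l1}$.

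\begin{thm}\label{thm:any}
For every channel, codebook and $\tau>0$, some offset decoder of order one has $C_\tau\le\frac32C_\tau^*$. For every $k\ge4$, some offset decoder of order $k$ has
\begin{equation}
C_\tau\le\Big(1+\frac2{\sqrt k-1}\Big)C^*_\tau.
\end{equation}
Furthermore, for every decoder $\phi$ with $P_e(\phi)>0$ and $L_1(\phi)>0$, some offset decoder $\phi'$ of order one has $P_e(\phi')\le3P_e(\phi)$ and $L_1(\phi')\le3L_1(\phi)$.
\end{thm}

The constants do not depend on $M$ or on the block length. The proof picks the offsets at random, using the known device of estimating a sum by the extreme of exponentially perturbed terms \cite{Cohen,HJ}. It does not construct them, and the decoder has to store $k$ numbers per codeword.

\section{Numerical Example}\label{sec:ex}

We illustrate how much the ensemble average can understate the performance of a typical code. Take a binary symmetric channel with crossover probability $p\in(0,\frac12)$, and a uniform $P$. Let $d(\cdot\|\cdot)$ be the binary divergence, fix $q\in(p,1-p)$, and set $E=\frac12d(1-q\|p)$.

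For a triple $Q$, put $\omega=Q\{X\ne X'\}$ and $a=Q\{Y=X'\,|\,X\ne X'\}$. Then
\begin{equation}\label{eq:bsc}
D(Q_{XY})+I_Q(X';XY)=D(Q_{Y|XX'}\|W|Q_{XX'})+I_Q(X;X')\ge\omega\,d(a\|p)+d(\omega\|\tfrac12).
\end{equation}
The same holds for $Q^\sigma$, with $1-a$ in place of $a$. Both bounds are equalities for the symmetric triple in which $Y$ follows $W$ when $X=X'$. Also, $c_\rho(Q)$ is at most the left-hand side of \eqref{eq:bsc}, and differs from it by at most $(1+\rho)R$.

For typical and expurgated codes, $R\to0$ forces $\omega\to\frac12$. In the limit, the constraint in \eqref{eq:F} implies $a\ge q$, and $(\omega,a)=(\frac12,q)$ is feasible at every rate. Hence $F_\rho(E)\to\frac12d(q\|p)$. For the ensemble average, we may keep $a=q$ and take $\omega$ slightly below $\frac12$. This lowers both bounds, because $d(\omega\|\frac12)$ has zero slope at $\frac12$. Therefore, for each such $E$, the optimal exponent of the typical code is strictly larger at all small enough rates.

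For instance, $p=0.01$ and $q=\frac34$ give $E\approx0.298$. The exponent of the typical code tends to about $1.447$ as $R\to0$. The choice $\omega=\frac14$ shows that the ensemble-average exponent is below $0.855$ at every rate.

\appendices
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

We begin with two identities and three lemmas. If $Q_X=Q_{X'}$ and $Q_{XY}$ is compatible, then \eqref{eq:fD} gives
\begin{equation}\label{eq:c1}
c_1(Q)=c_0(Q)-r(Q)=2H(Q_X)-H(Q)-f(Q_{XY})-R.
\end{equation}
If $Q_{X'Y}$ is compatible as well, it follows that
\begin{equation}\label{eq:swap}
c_1(Q)=c_1(Q^\sigma)+\Delta(Q).
\end{equation}
For Markov couplings, this is the identity used in the proof of \cite[Proposition 13]{WM}.

By an \emph{$n$-type} we mean a joint type $Q$ of three vectors of length $n$, with $Q_X=Q_{X'}=P_n$ and $Q_{XY}$ compatible. Let $N_Q$ be the number of $l\ne J$ for which $(\bx_J,\bx_l,\bY)$ has type $Q$. With probability one, every competitor is counted by exactly one $N_Q$. Let $N_Q^\circ$ count only those $l$ for which, in addition, $I(\hat Q_{\bx_k\bY})\le R+\epsilon_n$ for all $k\notin\{J,l\}$. For an output type $Q_Y$, let $\mathcal S_n(Q_Y)$ be the set of joint types $S$ with marginals $P_n$ and $Q_Y$ and with $I(S)\le R-\epsilon_n$.

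\begin{lem}\label{lem:code}
For typical and expurgated codes, almost surely for all large $n$, we have $M\ge M_0/2$ and the following, for all $n$-types $Q$.
\begin{enumerate}
\item[(a)] $N_Q\le e^{n(r(Q)+\epsilon_n)}$ always, and $N_Q=0$ if $I_Q(X;X')>\theta+\epsilon_n$.
\item[(b)] $\E[N_Q]\le e^{-n(c_1(Q)-\epsilon_n)}$.
\item[(c)] $\E[N_Q^\circ]\ge e^{-n(c_1(Q)+\epsilon_n)}$ if $I_Q(X;X')\le\theta-\epsilon_n$.
\item[(d)] For every $\by$ and every $S\in\mathcal S_n(\hat Q_\by)$, at least two messages $k$ have $\hat Q_{\bx_k\by}=S$.
\end{enumerate}
For the ensemble average, (a)--(d) hold for all large $n$ once the codebook is conditioned on an event whose complement has superexponentially small probability.
\end{lem}

The proof is in Appendix \ref{app:code}. Since $N\le M_0$, the conditioning changes $P_e$ and $L_\rho$ by superexponentially small amounts, and so it changes no exponent. For $\theta=\infty$ we work with the conditioned law throughout this appendix.

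\begin{lem}\label{lem:approx}
Assume \eqref{eq:assume}. Every $Q\in\cQ$ is the limit of $n$-types $Q^n$ with $I_{Q^n}(X;X')\le\theta-\epsilon_n$ for all large $n$. If $Q_{X'Y}$ is compatible, then $Q^n_{X'Y}$ can be taken compatible.
\end{lem}

\begin{IEEEproof}
Suppose first that $I_Q(X;X')<\theta$. Regard $Q(x,x',y)$ as the weight of an arc from $x$ to $x'$ with label $y$. Since $Q_X=Q_{X'}$, the weights form a circulation. Hence $Q=\sum_jw_j\mathbf 1_j$, a finite sum in which $w_j>0$ and $\mathbf 1_j$ is the indicator of a directed cycle. Choose $\eta_n\to0$ with $(1-\eta_n)P\le P_n$. The integer array $\sum_j\lfloor n(1-\eta_n)w_j\rfloor\mathbf 1_j$ has equal $X$- and $X'$-marginals, which fall short of $nP_n(x)$ by a nonnegative integer of size $o(n)$. Add this deficit at $(x,x,y_x)$, where $W(y_x|x)>0$, and divide by $n$. The resulting types have the required properties.

If $I_Q(X;X')=\theta$, mix $Q$ with a small multiple of a triple in $\cQ$ that has $I(X;X')<\theta$. When $Q_{X'Y}$ is compatible, we have $\theta_0\le\theta$, hence $\theta_0<\theta$, and we use a triple attaining $\theta_0$. Otherwise we use $P\times W$ with an independent $X'$. By convexity, the mixture has $I(X;X')<\theta$. A diagonal argument finishes the proof.
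\end{IEEEproof}

\begin{lem}\label{lem:mom}
Let $\rho\ge0$.
\begin{enumerate}
\item Let $\cB_n$ be sets of $n$-types. Let $\cB$ be the set of all $Q\in\cQ$ that are limits, along a subsequence of $n$, of members of $\cB_n$. Then
\[
\liminf_{n\to\infty}-\frac1n\log\E\Big[\Big(\sum_{Q\in\cB_n}N_Q\Big)^\rho\Big]\ge\inf_{Q\in\cB}c_\rho(Q).
\]
\item Let $Q^n\to Q$ be $n$-types, and let $0\le G_n\le N_{Q^n}$ satisfy $\E[G_n]\ge e^{-n(c_1(Q)+o(1))}$. Then $\E[G_n^\rho]\ge e^{-n(c_\rho(Q)+o(1))}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The event $N_Q>0$ requires $\hat Q_{\bx_J\bY}=Q_{XY}$, which has probability at most $e^{-nD(Q_{XY})}$. Since $c_0(Q)=\max\{D(Q_{XY}),c_1(Q)\}$, property (b) gives
\begin{equation}\label{eq:pos}
\PP\{N_Q>0\}\le e^{-n(c_0(Q)-\epsilon_n)}.
\end{equation}
By (a), $\E[N_Q^\rho]\le e^{-n(c_\rho(Q)-(1+\rho)\epsilon_n)}$, and only types with $I_Q(X;X')\le\theta+\epsilon_n$ contribute. Also, $(\sum_{\cB_n}N_Q)^\rho\le|\cB_n|^\rho\sum_{\cB_n}N_Q^\rho$, where $|\cB_n|$ is at most polynomial in $n$. Take a subsequence that attains the $\liminf$, and along which the contributing type with the least $c_\rho$ converges. Its limit is in $\cB$, and the first claim follows by the continuity of $c_\rho$.

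For the second claim, let $\lambda_n=\E[G_n]/(2\PP\{N_{Q^n}>0\})$. By \eqref{eq:pos}, $\lambda_n\ge e^{n(r(Q)-o(1))}$. The values of $G_n$ below $\lambda_n$ contribute at most half of $\E[G_n]$. So, by (a),
\[
\PP\{G_n\ge\lambda_n\}\ge\tfrac12\E[G_n]\,e^{-n(r(Q)+o(1))}\ge e^{-n(c_0(Q)+o(1))}.
\]
Now use $\E[G_n^\rho]\ge\lambda_n^\rho\,\PP\{G_n\ge\lambda_n\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exp}]
\emph{Error probability.} An error occurs if and only if $N_Q>0$ for some $n$-type with $h(Q_{X'Y})>f(Q_{XY})$. A limit of such types satisfies $\overline h(Q_{X'Y})\ge f(Q_{XY})$. Lemma \ref{lem:mom}(1) with $\rho=0$ gives the lower endpoint $A(\overline h)$.

Next, let $Q$ be feasible for $A(\underline h-\delta)$, and take $Q^n$ from Lemma \ref{lem:approx}. For large $n$ we have $h(Q^n_{X'Y})>f(Q^n_{XY})$, so $P_e\ge\PP\{N_{Q^n}>0\}$. By (c) and Lemma \ref{lem:mom}(2), this is at least $e^{-n(c_0(Q)+o(1))}$. This gives the upper endpoint.

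\emph{List size, lower endpoint.} Let $\cB_n$ consist of the $n$-types with $f(Q_{X'Y})\ge h(Q_{XY})$ and with $f(Q_{X'Y})\ge h(S)$ for all $S\in\mathcal S_n(Q_Y)$. A listed competitor is tested against the transmitted word and, by (d), against a word of each type in $\mathcal S_n(\hat Q_\bY)$. Hence $N\le\sum_{\cB_n}N_Q$.

Let $Q^n\in\cB_n$ tend to $Q\in\cQ$ along a subsequence. By semicontinuity, $f(Q_{X'Y})\ge\underline h(Q_{XY})$. We claim that every $S$ with marginals $P$ and $Q_Y$ and with $I(S)\le R$ is a limit of types $S^n\in\mathcal S_n(Q^n_Y)$. By mixing with $P\times Q_Y$ and a diagonal argument, we may assume that $I(S)<R$. Choose $\eta_n\to0$ with $(1-\eta_n)P\le P_n$ and $(1-\eta_n)Q_Y\le Q_Y^n$, and round the entries of $n(1-\eta_n)S$ down. The row deficits and the column deficits, relative to $nP_n$ and $nQ^n_Y$, are nonnegative integers with the same total $o(n)$. Filling them in any way proves the claim.

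It follows that $f(Q_{X'Y})\ge\underline h(S)$ for every such $S$. So $Q$ is feasible for $B_\rho(\underline h)$, and Lemma \ref{lem:mom}(1) applies.

\emph{List size, upper endpoint.} Let $Q$ be feasible for $B_\rho(\overline h+\delta)$. Since $h$ is bounded, $Q_{X'Y}$ is compatible. Take $Q^n$ from Lemma \ref{lem:approx}, so that $f(Q^n_{X'Y})\to f(Q_{X'Y})$. We have $\limsup_nh(Q^n_{XY})\le\overline h(Q_{XY})$ and, by compactness,
\[
\limsup_{n\to\infty}\ \sup\{h(S):\ S_X=P_n,\ S_Y=Q_Y^n,\ I(S)\le R+\epsilon_n\}\le\mathbf V_{\overline h}(Q_Y).
\]
Both right-hand sides are at most $f(Q_{X'Y})-\delta$. So, for large $n$, every competitor counted by $N^\circ_{Q^n}$ is listed. By (c) and Lemma \ref{lem:mom}(2), $L_\rho\ge e^{-n(c_\rho(Q)+o(1))}$.

\emph{Continuous $h$.} The maps $t\mapsto A(h+t)$ and $t\mapsto B_\rho(h+t)$ are monotone, with values in the extended reals. Each has at most countably many discontinuities. Discard those of $A$, and those of $B_\rho$ for all rational $\rho$. Since $|c_\rho-c_{\rho'}|\le R|\rho-\rho'|$, the remaining $t$ are continuity points for every $\rho$. At these points, let $\delta\downarrow0$ in the first part.
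\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:exch}]
If $Q^\sigma\in\cK(E)$, then $f(Q_{X'Y})\ge h^*(Q_{XY})$ by the definition of $h^*$. So the infimum in \eqref{eq:Fh} is at most $F_\rho(E)$.

Conversely, let $Q\in\cQ$ satisfy $f(Q_{X'Y})\ge h^*(Q_{XY})$. Interchanging $X$ and $X'$ in a minimizer for $h^*(Q_{XY})$, we get $\tilde Q\in\cQ$ with
\[
\tilde Q_{XY}=Q_{XY},\qquad -\infty<f(\tilde Q_{X'Y})\le f(Q_{X'Y}),\qquad c_0(\tilde Q^\sigma)\le E.
\]
If $I(Q_{XY})\le R$, replace each of $Q$ and $\tilde Q$ by the Markov coupling of its two marginals. The new triples are in $\cQ$, because $I(X;X')\le I(Q_{XY})\le R\le\theta$. Neither $c_\rho(Q)$ nor $c_0(\tilde Q^\sigma)$ increases. After this step, whatever the value of $I(Q_{XY})$, both $U=Q$ and $U=\tilde Q$ satisfy
\begin{equation}\label{eq:lin}
c_0(U^\sigma)=I_U(X';XY)-f(U_{X'Y})+[I(Q_{XY})-R]_+-H(Q_Y).
\end{equation}
Indeed, if $I(Q_{XY})\le R$, both sides equal $D(U_{X'Y})$. If $I(Q_{XY})>R$, the left side is $D(U_{X'Y})+I_U(X;X'Y)-R$, and we use \eqref{eq:fD} together with $I(X';Y)+I(X;X'Y)=I(X;Y)+I(X';XY)$.

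If $c_0(Q^\sigma)\le E$, then $Q$ is feasible in \eqref{eq:F}, and $c_\rho(Q)\ge F_\rho(E)$. Otherwise $c_0(Q^\sigma)>c_0(\tilde Q^\sigma)$, and \eqref{eq:lin} gives $I_Q(X';XY)>I_{\tilde Q}(X';XY)$. For a fixed $XY$-marginal, $c_\rho$ is nondecreasing in $I(X';XY)$. Hence $c_\rho(Q)\ge c_\rho(\tilde Q)\ge F_\rho(E)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt} and Corollary \ref{cor:opt}]
\emph{Converse.} Let $E_e(\phi)>E$, and let $Q$ be feasible in \eqref{eq:F}. Both $Q_{XY}$ and $Q_{X'Y}$ are compatible. Take $Q^n$ from Lemma \ref{lem:approx}, so that $(Q^n)^\sigma$ is also an $n$-type. Let $G_n$ be the number of listed competitors among those counted by $N_{Q^n}$.

Consider the triples $(m,l,\by)$ with $m\ne l$, for which $(\bx_m,\bx_l,\by)$ has type $Q^n$ and $l\notin\phi(\by)$. When $m$ is the transmitted message, such a triple contributes $e^{nf(Q^n_{XY})}/M$ to $\E[N_{Q^n}-G_n]$. When $l$ is the transmitted message, it contributes $e^{nf(Q^n_{X'Y})}/M$ to $\E[N_{(Q^n)^\sigma}\I\{J\notin\phi(\bY)\}]$. Neither expectation has any other terms. Therefore, by (a), \eqref{eq:c1} and \eqref{eq:swap},
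\begin{align}
\E[N_{Q^n}-G_n]&=e^{-n\Delta(Q^n)}\,\E\big[N_{(Q^n)^\sigma}\I\{J\notin\phi(\bY)\}\big]\nonumber\\
&\le P_e(\phi)\,e^{n(r(Q^\sigma)-\Delta(Q)+o(1))}\nonumber\\
&=P_e(\phi)\,e^{n(c_0(Q^\sigma)-c_1(Q)+o(1))}.
\end{align}
Now $c_0(Q^\sigma)\le E<E_e(\phi)$, while $\E[N_{Q^n}]\ge e^{-n(c_1(Q)+o(1))}$ by (c). Hence
\begin{equation}\label{eq:frac}
\frac{\E[N_{Q^n}-G_n]}{\E[N_{Q^n}]}\longrightarrow0.
\end{equation}
Lemma \ref{lem:mom}(2) gives $L_\rho(\phi)\ge\E[G_n^\rho]\ge e^{-n(c_\rho(Q)+o(1))}$. Minimizing over $Q$ proves the first part.

\emph{Achievability.} Every $Q\in\cK(E)$ has $h_\kappa(Q_{X'Y})\le f(Q_{XY})-1/\kappa$. So the feasible set of $A(h_\kappa)$, which is compact, does not meet $\cK(E)$. By Theorem \ref{thm:exp}, $E_e(\phi_{h_\kappa})\ge A(h_\kappa)>E$. Consequently,
\[
B_\rho(h_\kappa)\le E_\rho(\phi_{h_\kappa})\le F_\rho(E).
\]
It remains to show that $b\dfn\liminf_{\kappa\to\infty}B_\rho(h_\kappa)$ is at least $F_\rho(E)$. We may assume that $b<\infty$. Choose $\kappa_j\to\infty$ and $Q^j\to Q$ in $\cQ$, with $c_\rho(Q)=b$ and $f(Q^j_{X'Y})\ge h_{\kappa_j}(Q^j_{XY})$. By \eqref{eq:hk}, there are $U^j\in\cK(E)$ with
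\begin{equation}\label{eq:pen}
f(U^j_{XY})+\kappa_j\|U^j_{X'Y}-Q^j_{XY}\|-1/\kappa_j\le f(Q^j_{X'Y})\le0.
\end{equation}
The first term is bounded, so the norm tends to zero. A limit point $U\in\cK(E)$ of $U^j$ therefore has $U_{X'Y}=Q_{XY}$ and $f(U_{XY})\le f(Q_{X'Y})$. Thus $f(Q_{X'Y})\ge h^*(Q_{XY})$, and Lemma \ref{lem:exch} gives $b\ge F_\rho(E)$. The corollary follows by combining the two parts.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:simple}]
Write $T^*=T^*(E)$. If $T^*$ is finite and $U$ attains it, then $U^\sigma$ is feasible in \eqref{eq:F}, and $c_1(U^\sigma)=c_1(U)+T^*$ by \eqref{eq:swap}. Since $c_1(U)\le c_0(U)\le E$, we have in all cases
\begin{equation}\label{eq:ET}
F_1(E)\le E+T^*.
\end{equation}

\emph{Erasure regime.} Let $0<T<T^*$. An error of $\psi_T$ requires $N_Q>0$ for a type with $-\Delta(Q)<T$. The limits in $\cQ$ of such types lie in the compact set $\{Q\in\cQ:-\Delta(Q)\le T\}$, which does not meet $\cK(E)$. By Lemma \ref{lem:mom}(1), $E_e(\psi_T)>E$.

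Let $\cB_n$ consist of the $n$-types with $\Delta(Q)\ge T$ and with $f(Q_{X'Y})\ge T+f(S)$ for all $S\in\mathcal S_n(Q_Y)$. By (d), $N\le\sum_{\cB_n}N_Q$. Let $Q^n\in\cB_n$ tend to $Q\in\cQ$ along a subsequence. By Lemma \ref{lem:mom}(1), it suffices to prove that $c_1(Q)\ge E+T$.

The $XY$- and $X'Y$-marginals of $Q^n$ and of $Q$ are all compatible, and $\Delta(Q)\ge T$. Put
\[
Q^{(t)}\dfn(1-t)Q+tQ^\sigma\in\cQ,\qquad t_0\dfn T/\Delta(Q)\in(0,1].
\]
We first show that $I(Q^{(t)}_{X'Y})\ge R$ for $0\le t\le t_0$. Fix $t<t_0$. The matrix $n[(1-t)Q^n_{X'Y}+tQ^n_{XY}]$ has the integer row sums $nP_n$ and the integer column sums $nQ^n_Y$. In a matrix with integer row and column sums, the entries can be rounded up or down to integers without changing these sums. This follows from the total unimodularity of the incidence matrix of a bipartite graph \cite[Ch. 19]{Schrijver}. Zero entries stay zero, so we obtain compatible joint types $S^n\to Q^{(t)}_{X'Y}$ with marginals $P_n$ and $Q^n_Y$. They satisfy
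\[
f(Q^n_{X'Y})-f(S^n)\longrightarrow t\Delta(Q)<T.
\]
Since $Q^n\in\cB_n$, this forces $S^n\notin\mathcal S_n(Q^n_Y)$, that is, $I(S^n)>R-\epsilon_n$, for large $n$. Hence $I(Q^{(t)}_{X'Y})\ge R$. The case $t=t_0$ follows by continuity.

Now let $U=Q^{(t_0)}$. We have just shown that $r(U)=0$. Moreover,
\[
f(U_{XY})=f(Q_{XY})+T,\qquad-\Delta(U)=2T-\Delta(Q)\le T<T^*,
\]
so $U\notin\cK(E)$. Entropy is concave and $H(Q^\sigma)=H(Q)$, so $H(U)\ge H(Q)$. By \eqref{eq:c1},
\begin{equation}
E<c_0(U)=c_1(U)\le c_1(Q)-T.
\end{equation}
This proves that $E_1(\psi_T)\ge E+T$. Theorem \ref{thm:opt}(1) then gives $F_1(E)\ge E+T$. Letting $T\uparrow T^*$ and using \eqref{eq:ET} completes the first part.

\emph{List regime.} Let $U\in\cK(E)$ attain $T^*\le0$. We first find $Q$ such that both $Q$ and $Q^\sigma$ are in $\cK(E)$. If $I(U_{XY})\ge R$, then $c_0(U^\sigma)=c_1(U^\sigma)\le E+T^*\le E$, and we take $Q=U$. Otherwise we take the Markov coupling of $U_{XY}$ with itself, for which $Q^\sigma=Q\in\cQ$ and $c_0(Q)=D(U_{XY})\le E$.

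Suppose that $E_e(\phi)>E$. By \eqref{eq:frac}, the message $l$ is unlisted in a vanishing fraction of the triples $(m,l,\by)$ of type $Q^n$. (For $\theta=\infty$, the numbers of triples are averaged over codebooks.) The same argument, applied to $(Q^n)^\sigma$, shows that $m$ is unlisted in a vanishing fraction of them. So, for large $n$, both messages are listed in some triple, and $\phi$ is not a pure erasure decoder.

Next, $\chi_\kappa=\phi_h$ for $h(S)=\max\{g_\kappa(S_Y),\,T^*-1/\kappa+f(S)\}$. This function is bounded and upper semicontinuous, and it is continuous on the compatible distributions. Every $Q\in\cK(E)$ has $h(Q_{X'Y})<f(Q_{XY})$. The feasible set of $A(h)$ is compact, and so $E_e(\chi_\kappa)\ge A(h)>E$. A listed competitor passes the test against the transmitted word, so Lemma \ref{lem:mom}(1) gives
\begin{equation}\label{eq:comp}
E_1(\chi_\kappa)\ge\min\{c_1(Q):\ Q\in\cQ,\ f(Q_{X'Y})\ge g_\kappa(Q_Y),\ \Delta(Q)\ge T^*-1/\kappa\}.
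\end{equation}
Suppose that the right-hand side has a finite $\liminf$ $b$ as $\kappa\to\infty$. Arguing as in \eqref{eq:pen}, we find $Q\in\cQ$ and $\tilde U\in\cK(E)$ with
\[
c_1(Q)=b,\qquad\Delta(Q)\ge T^*,\qquad\tilde U_Y=Q_Y,\qquad f(\tilde U_{XY})\le f(Q_{X'Y}).
\]
If $I(Q_{XY})\le R$, the Markov coupling with $XY$-marginal $\tilde U_{XY}$ and $X'Y$-marginal $Q_{XY}$ is in $\cQ$, and has $c_0=D(\tilde U_{XY})\le E$. Hence $h^*(Q_{XY})\le f(Q_{X'Y})$, and $b\ge F_1(E)$ by Lemma \ref{lem:exch}.

If $I(Q_{XY})>R$, then $c_0(Q^\sigma)=c_1(Q^\sigma)\le b-T^*$ by \eqref{eq:swap}. Either $c_0(Q^\sigma)\le E$, and $Q$ is feasible in \eqref{eq:F}, or $b>E+T^*$, and \eqref{eq:ET} applies. Again $b\ge F_1(E)$. Together with Theorem \ref{thm:opt}(1), this shows that $E_1(\chi_\kappa)\to F_1(E)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:any}]
Let $s_m(y)=\sum_{l\ne m}p_l(y)$, and let $\mu$ be the dominating measure. Then
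\begin{equation}\label{eq:cost}
C_\tau(\phi)=\frac1M\sum_m\int\big[p_m(y)\I\{m\notin\phi(y)\}+\tau s_m(y)\I\{m\in\phi(y)\}\big]\,\mu(dy),
\end{equation}
and $C^*_\tau$ is obtained by replacing the integrand with $\min\{p_m(y),\tau s_m(y)\}$. We draw the offsets at random, and bound the expected integrand by a multiple of this minimum. By Fubini's theorem, some realization of the offsets then satisfies the same bound on $C_\tau$.

Fix $m$ and $y$, and write $p=p_m(y)$ and $s=s_m(y)$. If $p=0$ or $s=0$, the integrand is zero for every offset decoder. Otherwise put $v=\tau s/p$. If $\xi_1,\ldots,\xi_M$ are independent standard exponential variables, then $\min_{l\ne m}\xi_l/p_l(y)$ is exponential with rate $s$. Thus
\begin{equation}\label{eq:gum}
\max_{l\ne m}\{\log p_l(y)-\log\xi_l\}=\log s-\log\xi,
\end{equation}
where $\xi$ is again standard exponential.

For order one, take $b_{l1}=\log(\tau/2)-\log\xi_l$. Message $m$ is listed if and only if $\xi\ge v/2$. The expected integrand is therefore $p\,[1-e^{-v/2}+ve^{-v/2}]$. For $v\le1$, it is at most $\frac32pv=\frac32\tau s$. For $v\ge1$, it is at most $p(1+2e^{-3/2})<\frac32p$, because $(v-1)e^{-v/2}$ is largest at $v=3$.

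For order $k\ge4$, take $b_{lj}=\log\tau-\log\xi_{lj}-\gamma$, where the $\xi_{lj}$ are independent standard exponentials and $\gamma$ is Euler's constant. By \eqref{eq:gum}, the right-hand side of \eqref{eq:off} is $\log(\tau s)+Z$, where $Z$ is the average of $k$ independent copies of $-\log\xi-\gamma$. For $|\lambda|\le\frac12$, the logarithmic moment generating function of one copy is
\[
\log\Gamma(1-\lambda)-\gamma\lambda=\sum_{i\ge2}\frac{\zeta(i)}i\lambda^i\le\zeta(2)\lambda^2.
\]
Let $a=|\log v|$. The Chernoff bound with $\lambda=\pm k^{-1/2}$ shows that each of the events $Z\ge a$ and $Z\le-a$ has probability at most $e^{\zeta(2)-a\sqrt k}$. The decoder makes the costlier of its two decisions only on one of these events, the first if $v<1$ and the second if $v>1$. That decision costs $e^a$ times the minimum. So the expected relative excess is at most
\[
(e^a-1)e^{\zeta(2)-a\sqrt k}\le a\,e^{\zeta(2)-a(\sqrt k-1)}\le\frac{e^{\zeta(2)-1}}{\sqrt k-1}<\frac2{\sqrt k-1}.
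\]

For the last claim, choose $\tau=P_e(\phi)/L_1(\phi)$. Then $C^*_\tau\le2P_e(\phi)$. So some decoder $\phi'$ of order one has $P_e(\phi')+\tau L_1(\phi')\le3P_e(\phi)=3\tau L_1(\phi)$.
\end{IEEEproof}

\section{Properties of the Random Codebook}\label{app:code}

\begin{IEEEproof}[Proof of Lemma \ref{lem:code}]
Here $\Pr$ and overlines refer to the drawing of the words, and $n$ is large. Let $u=e^{n\epsilon_n/3}=e^{\sqrt n/3}$. The symbol $\pi_n$ denotes a polynomial in $n$ that depends only on the alphabets, and may change from line to line. For a fixed vector $\bz$ and a joint type $S$ with marginals $P_n$ and $\hat Q_\bz$, the probability $\Pr\{\hat Q_{\bX_k\bz}=S\}$ is within a factor $\pi_n$ of $e^{-nI(S)}$. In particular,
\begin{equation}\label{eq:close}
M_0\Pr\{I(\hat Q_{\bX_k\bz})>R+\epsilon_n\}\le\pi_nu^{-3}.
\end{equation}

\emph{Step 1: Uniform upper bound on the counts.} This step is a standard one, as in \cite{CN}. Consider the event that
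\begin{equation}\label{eq:unif}
|\{k:\ \hat Q_{\bX_k\bz}=S\}|\le u\,e^{n[R-I(S)]_+}
\end{equation}
for all $\bz\in\cY^n\cup(\cX\times\cY)^n$ and all joint types $S$. Each count is binomial, with mean $\nu\le\pi_ne^{n(R-I(S))}$. Such a variable reaches a level $s\ge\nu$ with probability at most $(e\nu/s)^s$. Hence each inequality in \eqref{eq:unif} fails with probability at most $e^{-u}$, and there are $e^{O(n)}$ of them. Taking $\bz=(\bx_J,\bY)$ in \eqref{eq:unif} gives the first half of (a).

\emph{Step 2: Covering.} We prove (d) for the expurgated code, which implies it for the full one. Fix $\by$ and $S\in\mathcal S_n(\hat Q_\by)$, and let
\[
\beta\dfn\Pr\{\hat Q_{\bX_k\by}=S\}\ge u^3e^{-nR}/\pi_n.
\]
Call $k$ a success if $\hat Q_{\bX_k\by}=S$ and word $k$ is not deleted.

Condition on words $1,\ldots,k-1$ whose counts obey \eqref{eq:unif} for $\bz=\by$, and on $\hat Q_{\bX_k\by}=S$. For $j<k$, the triple $(\bX_j,\bX_k,\by)$ can have type $U$ only if $\hat Q_{\bX_j\by}=U_{XY}$, and then it does so with probability at most $\pi_ne^{-nI_U(X;X'|Y)}$. So word $k$ is deleted with probability at most
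\begin{equation}\label{eq:del}
\pi_nu\max_U\exp\big\{n\big([R-I_U(X;Y)]_+-I_U(X;X'|Y)\big)\big\},
\end{equation}
where $U$ ranges over the types with $U_{X'Y}=S$ and $I_U(X;X')>R+\epsilon_n$. By the chain rule, and since $I_U(X';Y)\le R$,
\[
I_U(X;X'|Y)\ge I_U(X;X')-\min\{I_U(X;Y),I_U(X';Y)\}\ge\epsilon_n+[R-I_U(X;Y)]_+.
\]
Thus \eqref{eq:del} is at most $\pi_nu^{-2}\le\frac12$. Given any such words $1,\ldots,k-1$, the index $k$ is therefore a success with probability at least $\beta/2$.

If \eqref{eq:unif} holds for all the words, it holds for every initial segment of them. So the probability that \eqref{eq:unif} holds, and that a given block of $\lfloor M_0/2\rfloor$ consecutive indices has no success, is at most $(1-\beta/2)^{\lfloor M_0/2\rfloor}\le e^{-u}$. Apply this to two disjoint blocks, and sum over $\by$ and $S$. With Step 1, we conclude that \eqref{eq:unif} and (d) hold on an event $\mathcal G_n$ with $\Pr\{\mathcal G_n\}\ge1-e^{-u/2}$.

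\emph{Step 3: Mean numbers of triples.} For an $n$-type $Q$, let $Z_Q$ be the number of $(m,l,\by)$, with distinct $m,l\le M_0$, for which $(\bX_m,\bX_l,\by)$ has type $Q$. Then $Z_Q=K_Qt_Q$. Here $K_Q$ is the number of ordered pairs of type $Q_{XX'}$, and the constant $t_Q$ is the size of a conditional type class of $Y$ given $(X,X')$. Within factors $\pi_n$, $\overline{K_Q}$ equals $e^{n(2R-I_Q(X;X'))}$ and $t_Q$ equals $e^{nH_Q(Y|XX')}$. By \eqref{eq:c1},
\begin{equation}\label{eq:mean}
\frac{e^{-nc_1(Q)}}{\pi_n}\le\frac{e^{nf(Q_{XY})}}{M_0}\,\overline{Z_Q}\le\pi_ne^{-nc_1(Q)}.
\end{equation}
Call such a triple \emph{spoiled} if some word $k\notin\{m,l\}$ has empirical mutual information larger than $R+\epsilon_n$ with one of $\bX_m$, $\bX_l$ and $\by$. Let $Z'_Q$ be the number of spoiled triples of type $Q$. Conditioning on $\bX_m$ and $\bX_l$ and using \eqref{eq:close}, we get $\overline{Z'_Q}\le\pi_nu^{-3}\,\overline{Z_Q}$.

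If $I_Q(X;X')\le R$, both words of an unspoiled triple survive expurgation. So, in each setting, the expectations for a fixed codebook satisfy
\begin{equation}\label{eq:sand}
\E[N_Q]\le\frac{e^{nf(Q_{XY})}}MZ_Q,\qquad\E[N^\circ_Q]\ge\frac{e^{nf(Q_{XY})}}{M_0}(Z_Q-Z'_Q),
\end{equation}
the second one provided that $I_Q(X;X')\le\theta$.

For $\theta=\infty$, average \eqref{eq:sand} over the drawing and use \eqref{eq:mean}. This gives (b) and (c), with a polynomial factor in place of $e^{n\epsilon_n}$. Conditioning on $\mathcal G_n$ changes each expectation by at most $M_0e^{-u/2}$. This is negligible, since $c_1$ is bounded uniformly over $n$-types. The second half of (a) is void, so the lemma is proved for the ensemble average.

\emph{Step 4: Almost sure bounds.} Given one word, its joint type with an independent word has a law that does not depend on the given word. Hence the indicators that make up $K_Q$ are pairwise independent, except for those of $(m,l)$ and $(l,m)$. The variance of $K_Q$ is thus at most $2\overline{K_Q}$. By the inequalities of Markov and Chebyshev, and a union bound over the types, the following all hold outside an event of probability at most $\pi_n/u$:
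\begin{itemize}
\item $Z_Q\le u\,\overline{Z_Q}$ and $Z'_Q\le\frac14\overline{Z_Q}$ for all $Q$.
\item $Z_Q\ge\frac12\overline{Z_Q}$ whenever $I_Q(X;X')\le2R-\epsilon_n$, since then $\overline{K_Q}\ge u^3/\pi_n$.
\item $Z_Q=0$ whenever $I_Q(X;X')>2R+\epsilon_n$, since then $\overline{K_Q}\le\pi_nu^{-3}$.
\item Expurgation deletes at most $M_0/2$ words, since by \eqref{eq:close} each word is deleted with probability at most $\pi_nu^{-3}$.
\end{itemize}
The sequence $\pi_n/u+e^{-u/2}$ is summable. By the Borel--Cantelli lemma, these properties and $\mathcal G_n$ hold almost surely for all large $n$. Then (b) and (c) follow from \eqref{eq:mean} and \eqref{eq:sand}, because $\pi_nu\le u^3=e^{n\epsilon_n}$. The second half of (a) follows from the third property for the typical code, and from the deletion rule for the expurgated code.
\end{IEEEproof}

\end{document}
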